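# Extremal kernel matrices for spectral perturbation stability

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral perturbation stability rates a kernel by the largest change $\beta$ of an eigenvalue of its $m\times m$ kernel matrix when one example is removed. We ask how stable a kernel matrix can be, and what a given $\beta$ forces on the spectrum. We prove that the $j$th eigenvalue is at most $\beta$ times the $j$th zero of the polynomial solving $xP'(x)=mP(x+1)$. Over Hermitian matrices this bound is optimal for every $m$ and $j$. A real kernel matrix attains it for all $j$ exactly when a Hadamard matrix of order $m$ exists. It follows that the norm of a kernel matrix is at most $em\beta$, and the constant $e$ is sharp. Inequalities that average over principal submatrices cannot give less than order $m\beta\ln m$. We extend the norm bound to a prescribed rank, to the removal of several examples, and to $\ell_p$ means of the perturbations. We also show that the perturbations alone determine the spectrum.

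**Keywords** kernel methods, kernel selection, spectral perturbation stability, interlacing, Hadamard matrix

## 1 Introduction

A kernel method sees the training inputs through the kernel matrix [1], and its generalization is closely tied to its sensitivity to single examples [2]. It is therefore natural to compare kernels by the sensitivity of their kernel matrices.

Liu and Liao [3] measure this sensitivity by the numbers $D_{ij}=\sigma_j(K)-\sigma_j(K^i)$. Here $\sigma_j$ is the $j$th largest eigenvalue, and $K^i$ is the kernel matrix $K$ with its $i$th row and column set to zero. They propose to prefer kernels for which these numbers are small. The supremum over all training sets is just the supremum of the kernel on the diagonal, so the informative quantity is the empirical one, $\beta(K)=\max_{i,j}D_{ij}$.

The eigenvalues of principal submatrices have a long history. Thompson [4] bounds the sums $\sum_iD_{ij}$ in terms of eigenvalue gaps, which gives $\sigma_1(K)\le m^2\beta(K)$. Johnson and Robinson [5] prove related inequalities, and Sendov and Yuan [6] extend Thompson's bounds to ranges of indices and derive majorization relations. Majorization gives $\sigma_1(K)=O(m\beta(K)\ln m)$, and the sums $\sum_iD_{ij}$ cannot give more (Remark 1). Denton et al. [7] survey the identity that recovers the moduli of eigenvector entries when the spectra of $K$ and of the $K^i$ are all known.

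A second line of work uses polynomials. Ravichandran [8] applies interlacing families [9] and the barrier method [10] to find principal submatrices with a small largest eigenvalue. Belinschi et al. [11] study affine fixed-point equations in free probability, and Le Bihan and Kołodziejek [12] study their polynomial analogues. Our full-rank extremal polynomial solves an equation of this type. What we establish is its extremal property.

To our knowledge, these works do not ask which matrices minimize $\beta(K)$, or how large the eigenvalues can be for a given $\beta(K)$. In this article we answer both questions exactly. Specifically, we first show that any upper bounds $D_{ij}\le d_j$ admit a coordinatewise largest spectrum. We then compute it for constant bounds and classify the matrices that attain it. This leads to the sharp inequality
$$\sigma_1(K)\le e\,m\,\beta(K).$$
Finally, we prove a version for averaged criteria and show that the table $(D_{ij})$ determines the spectrum.

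Section 2 fixes the notation. Section 3 finds the extremal matrices and the sharp bounds. Section 4 treats selection criteria and regularized least squares. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$ and $|y_i|\le M$. Let $\mathcal K$ be a kernel function with reproducing kernel Hilbert space $\mathcal H$, and put $\kappa=\sup_x\mathcal K(x,x)$. The regularized least squares solution is
$$f_S=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.$$
Its mean squared training error is $R_{\rm emp}(S)$, and $S^i$ denotes $S$ without its $i$th example.

Every real positive semidefinite matrix is a kernel matrix $[\mathcal K(x_i,x_l)]$. In our matrix results, $K$ may be any Hermitian positive semidefinite matrix of order $m$. Its eigenvalues form a vector $\sigma=(\sigma_1,\dots,\sigma_m)$ in the cone
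$$\Lambda=\{s\in\mathbb R^m:s_1\ge\dots\ge s_m\ge0\}.$$
We set $\sigma_{m+1}=s_{m+1}=0$. Inequalities between vectors are coordinatewise, and $|v|_+=\sum_j\max(v_j,0)$. The vector $\mathbf 1_r$ consists of $r$ ones followed by $m-r$ zeros.

Cauchy interlacing and comparison of traces give
$$0\le D_{ij}\le\sigma_j-\sigma_{j+1},\qquad \sum_jD_{ij}=K_{ii}.\tag{1}$$
Let $q_{ij}$ be the $i$th entry of the $j$th vector in an orthonormal eigenbasis of $K$. Cramer's rule gives the classical identity [4,7]
$$\prod_j\Big(1+\frac{D_{ij}}{x-\sigma_j}\Big)=\frac{\det(xI-K^i)}{\det(xI-K)}=1+\sum_j\frac{\sigma_j|q_{ij}|^2}{x-\sigma_j}.\tag{2}$$
Write $\chi_s(x)=\prod_j(x-s_j)$. Summing (2) over $i$ gives
$$\sum_i\det(xI-K^i)=x\chi_\sigma'(x).\tag{3}$$

We call an $m\times r$ matrix *flat* if its entries have modulus one and its columns are orthogonal. Columns of the Fourier matrix give complex flat matrices of every size $r\le m$. A real flat square matrix is a Hadamard matrix.

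## 3 Sharp spectral bounds

In this section, we first reduce the problem to a comparison between polynomials, and then derive the extremal matrices and the norm bounds.

### 3.1 Empirical spectral perturbation

**Definition 1.** For $A\subseteq\{1,\dots,m\}$, let $K^A$ be $K$ with the rows and columns in $A$ set to zero. For $1\le k\le m$, put
$$d^{(k)}_j(K)=\max_{|A|=k}\big(\sigma_j(K)-\sigma_j(K^A)\big),\qquad\beta_k(K)=\max_jd^{(k)}_j(K).$$
Thus $\beta(K)=\beta_1(K)$.

For $s\in\Lambda$, let $T_ks\in\Lambda$ be the vector of zeros of $x^k\chi_s^{(k)}(x)$. Put $\Delta_ks=s-T_ks$, which is nonnegative by Rolle's theorem. Both maps are continuous and positively homogeneous. We omit the subscript when $k=1$.

**Lemma 1.** For $s,t\in\Lambda$,
$$|T_ks-T_kt|_+\le\Big(1-\frac km\Big)|s-t|_+,\qquad |s-t|_+\le\frac mk|\Delta_ks-\Delta_kt|_+.$$

*Proof.* The zeros of $\chi_s'$ are the eigenvalues of the compression of $\operatorname{diag}(s)$ to the orthogonal complement of the all-ones vector [13]. They are therefore nondecreasing in $s$, and by iteration $T_k$ preserves order. Differentiation preserves the mean of the zeros, so $\sum_j(T_ks)_j=(1-k/m)\sum_js_j$.

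We now use an argument of Crandall and Tartar [14]. Let $u\in\Lambda$ be the coordinatewise maximum of $s$ and $t$. Then
$$|T_ks-T_kt|_+\le\sum_j(T_ku-T_kt)_j=(1-k/m)|s-t|_+.$$
The second inequality follows from $|s-t|_+\le|T_ks-T_kt|_++|\Delta_ks-\Delta_kt|_+$. ∎

**Lemma 2.** For every $K$ and $k$, we have $\Delta_k\sigma\le d^{(k)}(K)$.

*Proof.* See Appendix A, which carries out the argument of [8, Theorem 2.3] for an arbitrary eigenvalue.

### 3.2 The most stable kernel matrices

**Theorem 1.** For every $d\in[0,\infty)^m$ there is exactly one $\xi(d)\in\Lambda$ with $\Delta\xi(d)=d$. It has the following properties.

(i) If $D_{ij}\le d_j$ for all $i,j$, then $\sigma\le\xi(d)$ and $\|\xi(d)-\sigma\|_1=m\sum_jd_j-\operatorname{tr}K$.

(ii) Suppose that $d_j=0$ for $j>r$, and let $H$ be a flat $m\times r$ matrix. Then $\frac1mH\operatorname{diag}(\xi_1(d),\dots,\xi_r(d))H^*$ has spectrum $\xi(d)$, and $D_{ij}=d_j$ for all $i,j$.

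*Proof.* Lemma 1 gives $\|s-t\|_1\le m\|\Delta s-\Delta t\|_1$, so $\Delta$ is injective and has closed image. By Rolle's theorem,
$$(\Delta s)_j>0\iff s_j>s_{j+1}.\tag{4}$$
Hence the image of the interior of $\Lambda$ is $\Delta(\Lambda)\cap(0,\infty)^m$. This set is closed in $(0,\infty)^m$, and it is open by invariance of domain. It is therefore all of $(0,\infty)^m$. Since the image is closed, $\Delta(\Lambda)=[0,\infty)^m$.

In (i), Lemma 2 gives $\Delta\sigma\le\Delta\xi(d)$, so $|\sigma-\xi(d)|_+=0$ by Lemma 1. The formula for the distance follows from $\sum_j\xi_j(d)=m\sum_jd_j$.

In (ii), $\xi_j(d)=0$ for $j>r$ by (4), so the spectrum is $\xi(d)$. The right side of (2) does not depend on $i$. By (3), every $K^i$ has spectrum $T\xi(d)=\xi(d)-d$. ∎

Thus a single matrix maximizes all eigenvalues at once. To compute its spectrum for constant bounds, define monic polynomials $P_{m,r}$ of degree $r$ by
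$$\sum_{r\ge0}P_{m,r}(x)\frac{t^r}{r!}=\exp\Big(xt-m\int_0^t\frac{e^u-1}{u}\,du\Big).\tag{5}$$
These are the Appell polynomials of the generalized Dickman distribution [15] with parameter $m$.

**Theorem 2.** Let $1\le r\le m$. The zeros of $P_{m,r}$ are real and satisfy $\xi_1>\dots>\xi_r>0$. Every $K\ne0$ of rank at most $r$ satisfies
$$\sigma_j\le\beta(K)\,\xi_j\quad(1\le j\le r),\qquad\sum_{j\le r}\big|\beta(K)\xi_j-\sigma_j\big|=mr\,\beta(K)-\operatorname{tr}K.\tag{6}$$
Moreover, the following are equivalent:

(a) $\beta(K)$ equals its lower bound $\operatorname{tr}K/(mr)$;

(b) $\sigma_j=\beta(K)\xi_j$ for some $j\le\min(r,m-1)$;

(c) $K$ is a positive multiple of $H\operatorname{diag}(\xi_1,\dots,\xi_r)H^*$ for a flat $H$.

If $K$ is real, $H$ can be taken real.

*Proof.* See Appendix B.

The matrices in (c) have constant diagonal. Taking $r=m$, we see that *a real kernel matrix with unit diagonal and $\beta(K)=1/m$ exists if and only if a Hadamard matrix of order $m$ exists*. The identity in (6) shows that nearly optimal stability forces a nearly extremal spectrum.

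### 3.3 Norm bounds with spectral perturbation stability

For $0<\alpha\le1$, let $c(\alpha)\in(1,e]$ be the solution of $c\ln c-c+1=\alpha$. In particular, $c(1)=e$.

**Theorem 3.** Let $K$ have rank at most $r$, where $1\le r\le m$, and let $1\le k\le m$. For every unitarily invariant norm,
$$\|K\|\le c(r/m)\,\frac mk\,\big\|\operatorname{diag}d^{(k)}(K)\big\|.$$
In particular, $\sigma_1\le c(r/m)\frac mk\beta_k(K)\le e\,\frac mk\,\beta_k(K)$.

*Proof.* See Appendix C.

In other words, one can always remove a fraction $k/m$ of the examples so that some eigenvalue falls by at least $(k/m)\sigma_1/e$. The next theorem shows that the constant is sharp for $k=1$.

**Theorem 4.** If $m\to\infty$ and $r/m\to\alpha\in(0,1]$, then $\xi_1/m\to c(\alpha)$. For $r=m$, the empirical distribution of the numbers $\xi_j/m$ converges to the law on $[0,e]$ with moments
$$L_l=\frac{(l+1)^l}{(l+1)!},\qquad l\ge0.$$
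Its density at the point $\frac{\sin\theta}{\theta}e^{\theta\cot\theta}$ is $\theta/\pi$, for $0<\theta<\pi$.

*Proof.* See Appendix D.

The constant $c(\alpha)$ is also sharp for real matrices, without assuming the Hadamard conjecture. Paley's construction [16] and the prime number theorem for progressions give Hadamard orders $m'\le m$ with $m'/m\to1$. Take a real extremal matrix of order $m'$ and rank $\min(r,m')$, and pad it with zeros. Padding changes neither $\sigma_1$ nor $\beta$.

**Remark 1.** Let $h_m=\sum_{l\le m}1/l$. For convex $\varphi$ with $\varphi(0)=0$, Jensen's inequality gives the majorization relation $\sum_i\operatorname{tr}\varphi(K^i)\le(m-1)\operatorname{tr}\varphi(K)$; compare [6]. Taking $\varphi(x)=\max(x-\sigma_{n+1},0)$ yields $\sum_{j\le n}(\sigma_j-\sigma_{n+1})\le nm\beta(K)$. Divide by $n(n+1)$, sum over $n<m$, and use $\operatorname{tr}K\le m^2\beta(K)$. The result is $\sigma_1\le mh_m\beta(K)$.

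No argument that uses only $\sum_iD_{ij}\le m\beta(K)$ can improve this. Indeed, the diagonal matrix with $\sigma_j=\sum_{l=j}^m1/l$ has all these sums equal to $1$, and $\sigma_1=h_m$. Theorem 3 replaces $h_m$ by $e$.

## 4 Kernel selection criteria

In this section, we examine what averages of the table $(D_{ij})$ control, what the whole table determines, and what follows for learning.

### 4.1 Averaged spectral perturbation criteria

**Definition 2.** For $p\ge1$, let $\mathrm{SP}_p(K)=\big(m^{-2}\sum_{i,j}D_{ij}^p\big)^{1/p}$.

The exact penalty in [3, Eq. (2)], before its first-order approximation, is $\mathrm{SP}_1$. By (1) it equals $\operatorname{tr}K/m^2$, so it is the same for all Gaussian kernels. The higher means control the higher spectral moments.

**Theorem 5.** For every integer $p\ge1$,
$$\Big(\frac1m\operatorname{tr}K^p\Big)^{1/p}\le\Big(1+\frac1p\Big)^{p-1}m\,\mathrm{SP}_p(K).$$
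The smallest constant that can replace $(1+1/p)^{p-1}$ for all $p$ and $m$ simultaneously is $e$.

*Proof.* See Appendix E.

This inequality connects the trace identity at $p=1$ with the bound $\sigma_1\le em\beta(K)$ as $p\to\infty$.

### 4.2 Recovering the spectrum from its perturbations

**Theorem 6.** Suppose that $K$ and $\tilde K$ have the same table $(D_{ij})$. Then they have the same eigenvalues, and $[g(K)]_{ii}=[g(\tilde K)]_{ii}$ for every function $g$ and every $i$.

*Proof.* By (1), (4) and Lemma 2, column $j$ of the table is nonzero exactly when $\sigma_j>\sigma_{j+1}$. Let $J$ be the set of these indices. If $J$ is empty, both matrices vanish. Otherwise the $\sigma_j$ with $j\in J$ are the distinct positive eigenvalues, and their multiplicities $n_j$ are determined by $J$. Taking residues in (2) and summing over $i$ gives
$$n_j\sigma_j=\sum_iD_{ij}\prod_{l\in J\setminus\{j\}}\Big(1+\frac{D_{il}}{\sigma_j-\sigma_l}\Big),\qquad j\in J.\tag{7}$$
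All factors are nonnegative, because $D_{il}\le\sigma_l-\sigma_j$ for $l<j$. The same statements hold for the spectrum $\tilde\sigma$ of $\tilde K$.

Choose $j\in J$ maximizing $\sigma_j-\tilde\sigma_j$. For $l\in J\setminus\{j\}$ we have $\sigma_j-\sigma_l\ge\tilde\sigma_j-\tilde\sigma_l$, and these two numbers have the same sign. So each factor in (7) is at most the corresponding factor for $\tilde K$, and $\sigma_j\le\tilde\sigma_j$. By the choice of $j$, this gives $\sigma\le\tilde\sigma$, and by symmetry $\sigma=\tilde\sigma$.

The residues in (2) now determine the diagonal of the spectral projection for each positive eigenvalue. The projections sum to $I$, so the same holds for the eigenvalue zero. ∎

In particular, the table determines the effective dimension and all ridge leverage scores. The spectra of the $K^i$ themselves do not determine the spectrum of $K$ (Section 5.1).

### 4.3 Regularized least squares

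**Corollary 1.** For every training set $S$ with kernel matrix $K$, and every $i$,
$$R_{\rm emp}(S)\ge\Big(\frac{\lambda}{\lambda+e\beta(K)}\Big)^2\frac{\|y\|^2}{m},\qquad\|f_S-f_{S^i}\|_\infty\le\frac{\kappa M}{\lambda^2(m-1)}\Big(\sqrt{e\kappa\beta(K)}+2\lambda\Big).$$

*Proof.* The residual vector is $m\lambda(K+m\lambda I)^{-1}y$, so the first bound follows from Theorem 3. For the second, put $\phi_l=\mathcal K(x_l,\cdot)$ and $B=\sum_{l\ne i}\phi_l\otimes\phi_l+(m-1)\lambda I$. Subtracting the two normal equations gives
$$B(f_S-f_{S^i})=(y_i-f_S(x_i))\phi_i-\lambda f_S.\tag{8}$$
We have $\|f_S\|_{\mathcal H}\le(M/\lambda)\sqrt{\sigma_1/m}$ and $\sigma_1\le m\kappa$. Hence the right side of (8) has norm at most $\sqrt\kappa M\big(2+\sqrt{\kappa\sigma_1/m}/\lambda\big)$. Now use $\|B^{-1}\|\le1/((m-1)\lambda)$, the inequality $\|f\|_\infty\le\sqrt\kappa\|f\|_{\mathcal H}$, and Theorem 3. ∎

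The first bound says that a kernel with $\beta(K)\ll\lambda$ cannot fit any nonzero labels. Its constant $e$ is sharp for labels $\pm1$: take a real full-rank extremal matrix, let $y$ be the first column of $H$, and apply Theorem 4.

The second bound is an empirical counterpart of [3, Theorem 1], with $\sqrt{e\kappa\beta(K)}$ in place of the worst-case $\beta$. Section 5.2 shows that $\beta(K)$ itself cannot be put there.

## 5 Examples

### 5.1 Small matrices

Table 1 lists the first full-rank extremal spectra, computed from (5). For $m=2$, an extremal matrix is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Either removal changes its spectrum from $(3,1)$ to $(2,0)$.

**Table 1** Extremal spectra for $\beta=1$, with $u=x-m$

| $m$ | $P_{m,m}$ | Zeros | $\xi_1/m$ | Attained by a real matrix |
|---|---|---|---|---|
| 2 | $u^2-1$ | 3, 1 | 1.500 | yes |
| 3 | $u^3-\frac92u-1$ | 5.225, 2.775, 1 | 1.742 | no |
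| 4 | $u^4-12u^2-\frac{16}3u+11$ | 7.554, 4.776, 2.670, 1 | 1.888 | yes |

Next consider the two $3\times3$ matrices with diagonal entries $2$ and off-diagonal entries all $1$ or all $-1$. In both cases every $K^i$ has spectrum $(3,1,0)$. The spectra of the matrices themselves are $(4,1,1)$ and $(3,3,0)$.

### 5.2 Spectral stability without a linear stability bound

Let $m=4n$ and $i=2n$. Start from $\operatorname{diag}(1,\dots,m)$ and put $\sqrt n$ in positions $(i,l)$ and $(l,i)$ for $n\le l<2n$. The added matrix has norm $n$, so the modified block has its spectrum in $[0,3n]$. We obtain a kernel on $m$ points with $\sigma_1=\kappa=m$. The spectrum of $K^i$ is $\{0,\dots,m\}\setminus\{i\}$, so interlacing and (1) give $\beta(K)\le3$.

Take all labels equal to $1$, with $M=1$ and $\lambda=16$. Since $\|K(K+m\lambda I)^{-1}-K/(m\lambda)\|\le\lambda^{-2}$,
$$f_S(x_i)\ge\frac{n^{3/2}}{m\lambda}-\frac{\sqrt m}{\lambda^2}=\frac{\sqrt n}{128}.$$
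In (8) we have $\langle\phi_i,B^{-1}\phi_i\rangle\ge1/34$ and $\langle\phi_i,B^{-1}f_S\rangle=O(m^{-1/2})$. Thus $|f_S(x_i)-f_{S^i}(x_i)|$ has order $\sqrt m$, which matches Corollary 1. In contrast, $\kappa M(\beta(K)+2\lambda)/(\lambda^2(m-1))$ stays bounded.

## 6 Conclusion

We have found the largest spectrum compatible with given bounds on the spectral perturbations, and classified the most stable kernel matrices of each order and rank. Their eigenvalues are zeros of the Appell polynomials (5), and their eigenvectors are flat. The resulting inequality $\sigma_1\le em\beta$ is sharp, and it quantifies the loss of fit that spectral stability causes.

We have not determined the best constant in Theorem 3 for a fixed $k\ge2$, or in Theorem 5 for a fixed $p\ge2$. The exact minimum of $\beta$ over real unit-diagonal matrices at non-Hadamard orders also remains open.

## References

1. Schölkopf B, Smola A. Learning with Kernels. MIT Press, 2002
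2. Bousquet O, Elisseeff A. Stability and generalization. J Mach Learn Res, 2002, 2: 499–526
3. Liu Y, Liao S Z. Kernel selection with spectral perturbation stability of kernel matrix. Sci China Inf Sci, 2014, 57: 112103
4. Thompson R C. Principal submatrices of normal and Hermitian matrices. Illinois J Math, 1966, 10: 296–308
5. Johnson C R, Robinson H A. Eigenvalue inequalities for principal submatrices. Linear Algebra Appl, 1981, 37: 11–22
6. Sendov H, Yuan M. Aggregate bounds on the eigenvalues of the principal submatrices of a Hermitian matrix and majorization relations. arXiv:2601.16320
7. Denton P B, Parke S J, Tao T, et al. Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra. Bull Amer Math Soc, 2022, 59: 31–58
8. Ravichandran M. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187
9. Marcus A W, Spielman D A, Srivastava N. Interlacing families III: sharper restricted invertibility estimates. arXiv:1712.07766
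10. Batson J, Spielman D A, Srivastava N. Twice-Ramanujan sparsifiers. SIAM J Comput, 2012, 41: 1704–1721
11. Belinschi S, Kołodziejek B, Szpojankowski K. Free perpetuities I: existence, subordination and tail asymptotics. arXiv:2503.10319
12. Le Bihan J, Kołodziejek B. Finite free perpetuities. arXiv:2606.19115
13. Pereira R. Differentiators and the geometry of polynomials. J Math Anal Appl, 2003, 285: 336–348
14. Crandall M G, Tartar L. Some relations between nonexpansive and order preserving mappings. Proc Amer Math Soc, 1980, 78: 385–390
15. Bhattacharjee C, Goldstein L. Dickman approximation in simulation, summations and perpetuities. arXiv:1706.08192
16. Paley R E A C. On orthogonal matrices. J Math Phys, 1933, 12: 311–320
17. Rahman Q I, Schmeisser G. Analytic Theory of Polynomials. Oxford University Press, 2002
18. Corless R M, Gonnet G H, Hare D E G, et al. On the Lambert W function. Adv Comput Math, 1996, 5: 329–359

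## Appendix A Proof of Lemma 2

Write $z_j(g)$ for the $j$th largest zero of a real-rooted polynomial $g$. We prove the following claim by induction on $k$. If a Hermitian matrix of order $n$ has characteristic polynomial $\chi$, and $1\le j\le n-k$, then some principal submatrix of order $n-k$ has $j$th eigenvalue at most $z_j(\chi^{(k)})$.

The case $k=0$ is trivial. For $k\ge1$, let $\psi_i$ be the characteristic polynomial of the submatrix without row and column $i$. Put $g=\chi^{(k-1)}$ and $g_i=\psi_i^{(k-1)}$. As in (3), $\sum_ig_i=g'$. Each $g_i$ interlaces $g$, because differentiation preserves interlacing (V. Markov's lemma, see [17]).

Suppose that $\mu=z_j(g')<z_j(g_i)$ for every $i$. Then $z_{j+1}(g)\le\mu<z_j(g)$, and Rolle's theorem makes the first inequality strict. So each $g_i$ has exactly $j$ zeros above $\mu$ and none at $\mu$. All the numbers $g_i(\mu)$ have sign $(-1)^j$, which contradicts $g'(\mu)=0$.

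Hence $z_j(g_i)\le z_j(g')$ for some $i$. The induction hypothesis, applied to the $i$th submatrix, proves the claim.

The claim gives the lemma for $j\le m-k$. For $j>m-k$, both $(\Delta_k\sigma)_j$ and $d_j^{(k)}(K)$ equal $\sigma_j$. ∎

## Appendix B Proof of Theorem 2

Let $\xi=\xi(\mathbf 1_r)$. By (4), its first $r$ entries are distinct and positive, and the others vanish. Write $\chi_\xi(x)=x^{m-r}P(x)$. The equation $T\xi=\xi-\mathbf 1_r$ becomes
$$xP'(x)-rP(x)=m\big(P(x+1)-P(x)\big).\tag{B1}$$
For $l<r$, this expresses $l-r$ times the coefficient of $x^l$ in terms of higher coefficients. So it has only one monic solution of degree $r$.

The right side $F(x,t)$ of (5) satisfies
$$x\partial_xF-t\partial_tF=m(e^t-1)F=m\big(F(x+1,t)-F(x,t)\big).$$
Hence $P=P_{m,r}$.

Scale $K$ so that $\beta(K)=1$. By (1), $D_{ij}=0$ for $j>r$. Theorem 1(i) with $d=\mathbf 1_r$ now gives (6).

(c)⇒(b). This follows from Theorem 1(ii).

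(b)⇒(a). Suppose that $\sigma\ne\xi$, and let $j\le\min(r,m-1)$. For $s\in\Lambda$ near $\xi$, the number $\mu=(Ts)_j$ is the solution in $(s_{j+1},s_j)$ of $\sum_l(\mu-s_l)^{-1}=0$. Therefore
$$\frac{\partial\mu}{\partial s_l}=\frac{(\mu-s_l)^{-2}}{\sum_n(\mu-s_n)^{-2}}>0\quad\text{for all }l.$$
Along the segment from $\xi$ to $\sigma\le\xi$, the value $(Ts)_j$ is nonincreasing, and it decreases strictly at the start. Lemma 2 gives $\sigma_j\le(T\sigma)_j+1<(T\xi)_j+1=\xi_j$. So (b) forces $\sigma=\xi$, and then $\operatorname{tr}K=mr$.

(a)⇒(c). By (6), $\sigma=\xi$. The $mr$ numbers $D_{ij}$ with $j\le r$ are at most $1$ and sum to $mr$, so they all equal $1$. Thus (2) does not depend on $i$. Its residues give $|q_{ij}|^2=1/m$ for $j\le r$, so $H=\sqrt m\,[q_{ij}]_{i\le m,\,j\le r}$ is flat. For real $K$ the eigenvectors can be chosen real. ∎

## Appendix C Proof of Theorem 3

We use the following form of the barrier lemma.

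**Lemma C1** (Proposition 3.1 in [8]). Let $g$ be real-rooted of degree at least two. Suppose that $x$ exceeds all zeros of $g$ and $g'(x)/g(x)\le v$. Then $x-1/v$ exceeds all zeros of $g'$, and $g''(x-1/v)/g'(x-1/v)\le v$.

*Proof of Theorem 3.* Put $c=c(r/m)$. The map $s\mapsto T_ks+\mathbf 1_r$ sends the closed set $\{s\in\Lambda:s_{r+1}=0\}$ to itself. It is an $\ell_1$ contraction by Lemma 1. Let $\eta$ be its fixed point, so that $\Delta_k\eta=\mathbf 1_r$. We first prove
$$\eta_1\le cm/k.\tag{C1}$$
For $k=m$ we have $\eta=\mathbf 1_r$, so assume $k<m$.

For $w>0$, let $b(w)>\eta_1$ solve $\sum_{j\le r}(b-\eta_j)^{-1}=w$, and put
$$U(w)=m-r+wb(w)=m+\sum_{j\le r}\frac{\eta_j}{b(w)-\eta_j}.$$
Then $U$ is continuous, $U>m$, and $U(w)\to m$ as $w\to0$.

Fix $w$, and write $x=b(w)$ and $U=U(w)$. We have $\chi_\eta'(x)/\chi_\eta(x)=U/x$. Apply Lemma C1 $k$ times with $v=U/x$. The point $\tilde x=x(1-k/U)>0$ exceeds all zeros of $g(t)=t^k\chi_\eta^{(k)}(t)$, and
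$$\tilde x\,g'(\tilde x)/g(\tilde x)\le k+\tilde xv=U.$$
The zeros of $g$ are the entries of $\eta-\mathbf 1_r$, so this inequality reads
$$\sum_{j\le r}\frac1{\tilde x+1-\eta_j}\le\tilde w,\qquad\text{where }\ \tilde w=\frac{wx}{\tilde x}=\frac{wU}{U-k}.$$
Hence $b(\tilde w)\le\tilde x+1$, which gives $U(\tilde w)\le U+\tilde w$. Since $\tilde w/U=(\tilde w-w)/k$, we obtain
$$\ln U(\tilde w)-\tilde w/k\le\ln U(w)-w/k.\tag{C2}$$

The map $w\mapsto\tilde w$ is continuous, satisfies $\tilde w>w$, and tends to $0$ as $w\to0$. Starting from any $w_0>0$, we can therefore choose $w_0>w_1>\cdots$ with $\tilde w_{n+1}=w_n$. The limit is $0$, since the map has no positive fixed point. Applying (C2) along this sequence yields $U(w_0)\le me^{w_0/k}$. With $w_0=k\ln c$,
$$\eta_1<b(w_0)\le\frac{m(c-1)+r}{k\ln c}=\frac{cm}k.$$
This proves (C1).

Now put $d=d^{(k)}(K)$, and note that $d_j=0$ for $j>r$. For $t\ge0$, Lemmas 1 and 2 give
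$$|\sigma-t\eta|_+\le\frac mk|d-t\mathbf 1_r|_+=\frac mk\sum_j\max(d_j-t,0).$$
Let $d^\downarrow$ be the decreasing rearrangement of $d$, fix $n\le m$, and take $t=d_n^\downarrow$. By (C1) and $c\ge1$,
$$\sum_{j\le n}\sigma_j\le\frac{cm}k\,nt+\frac mk\sum_{j\le n}(d_j^\downarrow-t)\le\frac{cm}k\sum_{j\le n}d_j^\downarrow.$$
Ky Fan's dominance theorem completes the proof. ∎

## Appendix D Proof of Theorem 4

Theorem 3, applied to an extremal matrix, gives $\xi_1/m\le c(r/m)\le e$. Let $\nu_m=\frac1m\sum_{j\le r}\delta_{\xi_j/m}$ and $G_m(z)=\int(z-t)^{-1}d\nu_m(t)$. For fixed $z>e$, equation (B1) at $x=mz$ gives
$$1-\frac rm+zG_m(z)=\prod_{j\le r}\Big(1+\frac1{mz-\xi_j}\Big)=\exp\big(G_m(z)+O(1/m)\big).$$
Let $\nu$ be a subsequential weak limit. It has mass $\alpha$. Denote its transform by $G$ and the largest point of its support by $a$. Then
$$1-\alpha+zG(z)=e^{G(z)}$$
for $z>e$, and by analytic continuation for all $z>a$.

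Put $c=c(\alpha)$. The tangent to the exponential at $\ln c$ gives $e^w-1+\alpha\ge cw$ for all real $w$. Since $G(z)>0$ for $z>a$, every $z>a$ satisfies $z\ge c$. Thus $a\ge c$ for every subsequential limit, and $\liminf\xi_1/m\ge c$. This proves the first assertion.

For $r=m$ we have $Ge^{-G}=1/z$ and $G(\infty)=0$. Hence $G(z)=-W(-1/z)$, where $W$ is the principal branch of the Lambert function [18]. In particular, the limit is unique. The Taylor series of $W$ gives $G(z)=\sum_{l\ge0}L_lz^{-l-1}$.

At $x=\frac{\sin\theta}\theta e^{\theta\cot\theta}$, the boundary values of $W(-1/x)$ are $-\theta\cot\theta\pm\mathrm i\theta$. Stieltjes inversion gives the stated density. There are no atoms at the endpoints, since $G$ is bounded near $e$ and grows only logarithmically near $0$. ∎

## Appendix E Proof of Theorem 5

Assume $K\ne0$. Put $M_l=\frac1m\operatorname{tr}K^l$, with $M_0=1$, and $a_{il}=\sum_jD_{ij}\sigma_j^{l-1}$. Average (2) over $i$ and substitute $x=1/z$. This gives
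$$\sum_{l\ge0}M_lz^l=\frac1m\sum_i\prod_j\Big(1+\frac{D_{ij}z}{1-\sigma_jz}\Big)\preceq\frac1m\sum_i\exp\Big(\sum_{l\ge1}a_{il}z^l\Big),\tag{E1}$$
where $\preceq$ compares power series coefficient by coefficient.

Define
$$\gamma=\max_{1\le l\le p}\Big(\frac{M_l}{L_l}\Big)^{1/l},\qquad b_i=m\Big(\frac1m\sum_jD_{ij}^p\Big)^{1/p},\qquad\theta_l=\frac{L_l^{\,l-1}}{L_{l-1}^{\,l}},$$
and let the maximum be attained at $l=n$. The ratios $L_l/L_{l-1}=(1+1/l)^{l-1}$ increase with $l$. Hence $\theta_{l+1}/\theta_l=(L_{l+1}L_{l-1}/L_l^2)^l\ge1$.

For $1\le l\le p$, Hölder's inequality with weights $1/p$, $1-l/p$ and $(l-1)/p$ gives
$$a_{il}\le b_iM_{l-1}^{1-l/p}M_l^{(l-1)/p}\le b_i\gamma^{l-1}L_{l-1}\theta_l^{1/p}\le u_i\gamma^lL_{l-1},\qquad u_i=\frac{b_i\theta_p^{1/p}}\gamma.$$

The series $\tau(z)=\sum_{l\ge1}L_{l-1}z^l=-W(-z)$ satisfies $e^{\tau(z)}=\tau(z)/z$. Let $Q(u)$ be the coefficient of $z^n$ in $e^{u\tau(z)}$. It is a polynomial of degree $n$, where $1\le n\le p$, with nonnegative coefficients, and $Q(1)=L_n$. Comparing coefficients of $z^n$ in (E1) and using the power mean inequality, we get
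$$\gamma^nL_n=M_n\le\frac{\gamma^n}m\sum_iQ(u_i)\le\gamma^nQ(\bar u),\qquad\bar u=\Big(\frac1m\sum_iu_i^p\Big)^{1/p}.$$
Since $Q$ is strictly increasing on $[0,\infty)$, we have $\bar u\ge1$. This means $\gamma\le\theta_p^{1/p}\,m\,\mathrm{SP}_p(K)$. Therefore
$$M_p^{1/p}\le\gamma L_p^{1/p}\le\frac{L_p}{L_{p-1}}\,m\,\mathrm{SP}_p(K)=\Big(1+\frac1p\Big)^{p-1}m\,\mathrm{SP}_p(K).$$

For sharpness, take the full-rank extremal matrices with $\beta=1$, which can be chosen real when $m$ is a power of two. They have $\mathrm{SP}_p=1$, and $M_p^{1/p}/m\to L_p^{1/p}$ by Theorem 4. Stirling's formula gives $L_p^{1/p}\to e$ as $p\to\infty$, while $(1+1/p)^{p-1}<e$ for every $p$. ∎
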